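# ALMOST EVERYWHERE ACCELERATION OF THE ALTERNATE STEP AND CYCLIC STEEPEST DESCENT METHODS FOR POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

The cyclic steepest descent step (CSDS) method uses each steepest descent stepsize $m$ times, and the case $m=2$ is the alternate step (AS) method. Dai (2003) proved that these methods converge $R$-linearly for symmetric positive definite linear systems. We show that for every $m\ge2$, every such system with condition number $\kappa$, and almost every starting point, the asymptotic $R$-factor is at most $(\kappa-1)/(\kappa+1+c_m)$. The constant $c_m>0$ is small, but depends only on $m$. Thus the steepest descent bound is beaten uniformly in the dimension and the spectrum.

If the matrix has $n\ge 2m$ distinct eigenvalues, we also bound the $R$-factor, for almost every starting point, by the Chebyshev factor of an explicit real degree $N(m,n)>1$. This bound tends to the conjugate gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ as $\log m/\log n\to1$. An analogous bound is given for spectra contained in several intervals.

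*Keywords:* Linear system; Gradient method; Cyclic steepest descent; Convergence rate; Chebyshev polynomial

*Mathematics Subject Classifications:* 65K05; 65F10; 90C20

## 1. INTRODUCTION

Consider the linear system

$$Ax=b,\tag{1.1}$$

where $A$ is real symmetric positive definite (SPD). Let $\lambda_1<\dots<\lambda_n$ be the *distinct* eigenvalues of $A$, and let $\kappa=\lambda_n/\lambda_1$. With $g_k=Ax_k-b$, a gradient method for (1.1) has the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad k\ge1.\tag{1.2}$$

This article concerns the cyclic steepest descent step (CSDS) method [2,7], in which

$$\alpha_{mk+i}=\frac{g_{mk+1}^Tg_{mk+1}}{g_{mk+1}^TAg_{mk+1}},\qquad i=1,\dots,m,\quad k\ge 0.\tag{1.3}$$

For $m=1$ this is the steepest descent (SD) method. For $m=2$ it is the alternate step (AS) method of Dai [2], which was also proposed by Raydan and Svaiter [13]. We measure the speed of convergence by the $R$-factor

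$$\rho=\limsup_{k\to\infty}\|g_k\|^{1/k},$$

where $\|\cdot\|$ is the Euclidean norm and $\rho=0$ in case of finite termination. The worst value of $\rho$ for the SD method is $(\kappa-1)/(\kappa+1)$; see [1].

Dai [2, Theorem 4.1 and Corollary 4.2] proved that $\rho<1$ for all stepsizes having his Property (A), among them (1.3). He left open why these methods are faster than the SD method. Li and Sun [9] obtained the factor $1-1/\kappa$ for the Barzilai–Borwein method, and Li and Huang [10] extended this factor to a wide class of retarded stepsizes. Recently, Yang and Yuan [14] showed that the worst factor of the Barzilai–Borwein method is exactly $(\kappa-1)/(\kappa+1)$. The CSDS method also attains this value from special starting points [11, Proposition 3.2]. Hence a better bound for (1.3) has to exclude some starting points.

Such a bound is known when there are few eigenvalues. From a simplified model, Dai and Fletcher [3] predicted that the CSDS method is superlinear for $n<2m$ and only linear for $n>2m$. Gu [8, Theorem 2.1] proved that if $n<2m$, the convergence is doubly exponential for almost every starting point; in particular $\rho=0$. For the AS method this covers at most three eigenvalues. In another direction, Pronzato and Zhigljavsky [12] approached the conjugate gradient factor with different methods, whose inverse stepsizes are designed to follow an arcsine law.

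In this article we treat the remaining range $n\ge2m$, without modifying the method. For $m\ge2$, define

$$N=N(m,n)=\sup_{w>1}\ \frac{\log w}{\log\dfrac{w+n-2}{2m-1}}.\tag{1.4}$$

We prove that, for Lebesgue almost every $x_1$,

$$\rho\le \left[T_N\!\left(\frac{\kappa+1}{\kappa-1}\right)\right]^{-1/N}\le 2^{1/N}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\tag{1.5}$$

where $T_N(x)=\cosh(N\operatorname{arccosh}x)$. The SD bound is the middle expression with $N=1$. In (1.4) we always have $N>1$, and $N\to\infty$ as $\log m/\log n\to1$. So the conjugate gradient factor is approached with cycle lengths $m=o(n)$.

For fixed $m$, however, $N$ tends to $1$ as $n\to\infty$. Our second result shows that the advantage over the SD bound does not vanish in this limit. For each $m\ge2$ there is $c_m>0$ such that, for every SPD matrix and almost every $x_1$,

$$\rho\le\frac{\kappa-1}{\kappa+1+c_m}.\tag{1.6}$$

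We start from Gu's observation that the normalized cycle map has $n-1$ inverse branches and expands volume by exactly $2m-1$. His argument needs $n-1<2m-1$. We show that, for any $n$, the branches which can carry a *slow* orbit multiply at a rate less than $2m-1$.

The plan is as follows. Section 2 reduces the problem to counting preimages. Section 3 gives an inequality for polynomials with real zeros. Section 4 proves (1.5) and its extension to several intervals, and Section 5 proves (1.6). The last section discusses the limits of the results.

## 2. THE CYCLE MAP AND ITS PREIMAGES

Unless stated otherwise, $m\ge2$ and $n\ge2m$. Put

$$q=2m-1,\qquad \delta=\frac1{\kappa-1},\qquad s_i=\frac{\lambda_i-\lambda_1}{\lambda_n-\lambda_1}.$$

We call $0=s_1<\dots<s_n=1$ the *nodes*. Let $\Omega$ be the set of probability vectors in $R^n$ with positive entries. For $p\in\Omega$, define

$$t(p)=\sum_ip_is_i,\qquad Z(p)=\sum_ip_i(s_i-t(p))^{2m},\qquad (\mathcal Tp)_i=\frac{p_i(s_i-t(p))^{2m}}{Z(p)},$$

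and $z(p)=-\log Z(p)\ge0$. Since $|s_i-t|\le1$, we have

$$\sum_{s_i<t}p_i(t-s_i)=\sum_{s_i>t}p_i(s_i-t)\ge Z/2.\tag{2.1}$$

Following Akaike [1], let $p^k_i$ be the squared norm of the projection of $g_{mk+1}/\|g_{mk+1}\|$ onto the eigenspace of $\lambda_i$. Write $t_k,Z_k,z_k$ for the values of $t,Z,z$ at $p^k$. In cycle $k$ we have $1-\alpha\lambda_i=(t_k-s_i)/(t_k+\delta)$. Hence $p^{k+1}=\mathcal Tp^k$, and

$$\Lambda_K(p^0):=\frac1{mK}\log\frac{\|g_1\|}{\|g_{mK+1}\|}=\frac1K\sum_{k=0}^{K-1}\left[\log(t_k+\delta)+\frac{z_k}{2m}\right].\tag{2.2}$$

Since $\|g_{k+1}\|\le\kappa\|g_k\|$, it follows that $\rho=\exp(-\liminf_K\Lambda_K)$. The numbers $\ell_i(k)=-\log p_i^k\ge0$ satisfy

$$\ell_i(k+1)=\ell_i(k)-2m\log|s_i-t_k|-z_k\ \ge\ \ell_i(k)-z_k.\tag{2.3}$$

We identify $\Omega$ with $R^{n-1}$ through $\xi_i=\log(p_i/p_1)$, $i=2,\dots,n$, and write $\operatorname{vol}$ for Lebesgue measure in these coordinates. Polar coordinates in each eigenspace show that a null set of vectors $p^0$ corresponds to a null set of starting points $x_1$.

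The first lemma is due to Gu [8, Lemma 5.1]. We recall the proof because that paper assumes $n<2m$.

**LEMMA 2.1** *Wherever $t(p)$ is not a node, $|\det D\mathcal T|=q$. Every $y\in\Omega$ has exactly $n-1$ preimages. They correspond to the zeros $t\in(0,1)$ of $\Phi_y(t)=\sum_iy_i(s_i-t)^{-q}$, and satisfy*

$$t(p)=t,\qquad \frac{p_i}{Z(p)}=\frac{y_i}{|s_i-t|^{q+1}},\qquad \frac1{Z(p)}=\sum_i\frac{y_i}{|s_i-t|^{q+1}}.\tag{2.4}$$

*Proof* The map adds $2m\log(|t-s_i|/t)$ to $\xi_i$, and $\partial t/\partial\xi_i=p_i(s_i-t)$. Its derivative is therefore a rank-one modification of the identity, with determinant

$$1+2m\sum_ip_i(s_i-t)\left(\frac1{t-s_i}-\frac1t\right)=1-2m.$$

A preimage with mean $t$ must be proportional to $(y_i|s_i-t|^{-q-1})_i$. This vector, once normalized, has mean $t$ exactly when $\Phi_y(t)=0$. Between consecutive nodes, $\Phi_y$ increases strictly from $-\infty$ to $+\infty$. ■

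Consequently $\operatorname{vol}(\mathcal T^{-1}U)=\frac{n-1}{q}\operatorname{vol}(U)$ for measurable $U$. In particular, the initial vectors for which some $t_k$ is a node form a null set, which we discard from now on.

Next we show that almost every orbit stays in a region of polynomial size. The slab estimate in the proof is adapted from [8, Lemma 6.1].

**LEMMA 2.2** *Let $W(p)=-\sum_i\log p_i$. For almost every $p^0$ there is a constant $C$ such that*

$$W(p^K)+(n-2m)\sum_{k<K}z_k\le CK^2\qquad\text{for all }K\ge1.\tag{2.5}$$

*Proof* Let $\Delta(p)=\min_i|t(p)-s_i|$, and let

$$U(\theta)=\{p:\ \Delta\le\theta Z(1+W)^{-n-1}\}.$$

For integers $j,l\ge0$, consider the part of $U(\theta)$ where $j\le W<j+1$ and $l\le z<l+1$. Since $Z\ge4^{-m}\min\{p_1,p_n\}$, this part is empty unless $l\le j+1+2m$.

On this part all $|\xi_i|\le j+1$, and $t$ lies in a set of length at most $2n\theta e^{-l}(1+j)^{-n-1}$. By (2.1), at each of its points some $i\ge2$ has $\partial t/\partial\xi_i\ge e^{-l-1}/(2n)$. Moreover, $t$ is monotone on each line parallel to a coordinate axis. By Fubini's theorem, the volume of this part is at most

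$$n\,(2j+2)^{n-2}\cdot4en^2\theta(1+j)^{-n-1}.$$

Summing over $l$ and $j$ gives $\operatorname{vol}U(\theta)=O(\theta)$.

Thus the volumes of the sets $\mathcal T^{-k}U((2n)^{-k})$ are summable. Write $W_k=W(p^k)$. By the Borel–Cantelli lemma, for almost every $p^0$ and all large $k$,

$$-\log\Delta(p^k)\le z_k+k\log(2n)+(n+1)\log(1+W_k).$$

All nodes but the nearest one are at a distance from $t_k$ of at least half the smallest spacing of the nodes. Summing (2.3) over $i$, we get a constant $C'$ such that, for all $k$,

$$W_{k+1}+(n-2m)z_k\le W_k+C'\big(k+1+\log(1+W_k)\big).$$

This first shows that $W_k$ grows at most exponentially, so the last bracket is $O(k+1)$. Summing over $k$ then gives (2.5). ■

For real $\gamma$, define the set of slow initial vectors

$$S_K(\gamma)=\{p^0:\ \Lambda_K(p^0)\le\gamma\}.$$

**LEMMA 2.3** *Suppose there is $q'\in(0,q)$ such that, for all large $K$, each $y\in\Omega$ has at most $(q')^K$ preimages under $\mathcal T^K$ in $S_K(\gamma)$. Then $\rho\le e^{-\gamma}$ for almost every $x_1$.*

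*Proof* The set $\{W\le K^3\}$ has volume at most $(2K^3)^{n-1}$. By Lemma 2.1 and a change of variables,

$$\operatorname{vol}\{p^0\in S_K(\gamma):\ W(p^K)\le K^3\}\le(q'/q)^K(2K^3)^{n-1}.$$

These bounds are summable, so almost every $p^0$ lies in only finitely many of these sets. By Lemma 2.2, almost every $p^0$ has $W(p^K)\le K^3$ for all large $K$. Hence $\Lambda_K(p^0)>\gamma$ for all large $K$. ■

To count preimages, we compare two zeros $t<t'$ of $\Phi_y$. For a node outside $[t,t']$,

$$(s_i-t')^{-q}-(s_i-t)^{-q}=q\int_t^{t'}|s_i-\tau|^{-q-1}d\tau.$$

Therefore $\Phi_y(t)=\Phi_y(t')$ implies

$$\sum_{t<s_i<t'}y_i\big(|s_i-t|^{-q}+|s_i-t'|^{-q}\big)\ \ge\ q(t'-t)\sum_{s_i\notin[t,t']}\frac{y_i}{\max\{|s_i-t|,|s_i-t'|\}^{q+1}}.\tag{2.6}$$

For an open interval $J$, write $p(J)=\sum_{s_i\in J}p_i$. We say that $p$ is *quiet on $J$* if

$$t(p)\in J\quad\text{and}\quad p(J)<Z(p)/3.$$

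The following lemma holds however many nodes $J$ contains.

**LEMMA 2.4** *For each $y\in\Omega$ and each open interval $J$, at most one preimage of $y$ is quiet on $J$.*

*Proof* Suppose two preimages, with means $t<t'$, are quiet on $J$. By (2.4), the left side of (2.6) is less than $\frac23(t'-t)$. Also by (2.4), $y(J)\le p(J)/Z(p)<\frac13$ for either preimage $p$. So the right side of (2.6) is at least $\frac23q(t'-t)$, a contradiction. ■

## 3. AN INEQUALITY OF CHEBYSHEV TYPE

Let $E$ be a finite union of nondegenerate compact real intervals. We denote by $G_E$ the Green function of $\mathbb C\setminus E$ with pole at infinity. It is continuous, zero on $E$, positive and harmonic off $E$, and equal to $\log|\zeta|+O(1)$ at infinity. It decreases when $E$ is enlarged.

The next lemma says that a polynomial grows fast if it is large at points which separate its zeros into small groups. The proof views $\log P$ as a map into a slit domain, as in the theory of comb functions [6]. Its first step is the classical Noshiro–Warschawski argument [5].

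**LEMMA 3.1** *Let $\sigma_0<\dots<\sigma_R$, and let $P(\zeta)=\prod_{k=1}^L(\zeta-t_k)$, $L\ge1$, have all its zeros in $(\sigma_0,\sigma_R)$. Suppose that $|P(\sigma_j)|\ge e^u$ for all $j$, and that each interval $(\sigma_{j-1},\sigma_j)$ contains at most $F$ zeros, counted with multiplicity. Let $E_0$ be the union of the closures of those intervals which contain a zero. Then*

$$\log|P(x)|-u\ \ge\ F\log\cosh\frac{L\,G_{E_0}(x)}F\qquad\text{for }x<\sigma_0.\tag{3.1}$$

*Proof* For $\operatorname{Im}\zeta\ge0$, let $\Theta(\zeta)=\sum_k\log(\zeta-t_k)-u$, with arguments in $[0,\pi]$. Let $n_j$ be the number of zeros to the right of $\sigma_j$. Then $\Theta(\sigma_j)-i\pi n_j$ is real and nonnegative.

Let $\operatorname{Im}\zeta>0$. The quotient $(\Theta(\zeta)-\Theta(\sigma_j))/(\zeta-\sigma_j)$ is the average of $\Theta'$ over a segment. Since $\operatorname{Im}\Theta'<0$ in the upper half-plane, this quotient is nonzero with argument in $(-\pi,0)$. Hence $\Theta(\zeta)-\Theta(\sigma_j)$ is nonzero with argument in $(-\pi,\pi)$. It follows that

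$$\Theta(\zeta)-i\pi n_j\notin(-\infty,0]\qquad\text{for all }j.\tag{3.2}$$

Let $h=G_{[-1,1]}$ and $H(\tau)=h(e^\tau)$. We have $h(\omega)\ge\log|\omega|$ and

$$2\cosh^2h(\omega)=|\omega|^2+1+|\omega^2-1|.$$

So $H$ has period $i\pi$, is even in $\operatorname{Im}\tau$, and increases with $|\operatorname{Im}\tau|$ on $[0,\pi/2]$. Put

$$v_j(\zeta)=F\,H\!\left(\frac{\Theta(\zeta)-i\pi n_j}F\right).$$

Define $v(\zeta)=v_j(\zeta)$, where $j$ is chosen so that $\pi n_j$ is nearest to $\operatorname{Im}\Theta(\zeta)$. This nearest distance is at most $\pi F/2$, because $0<\operatorname{Im}\Theta<\pi L$, $n_0=L$, $n_R=0$ and $n_{j-1}-n_j\le F$.

Fix $\zeta_0$ in the upper half-plane. If $\pi n_j$ is nearest at $\zeta_0$, then (3.2) shows that $h$ is evaluated off $[-1,1]$ in $v_j(\zeta_0)$. So $v_j$ is harmonic near $\zeta_0$. If two different values $\pi n_j$ are nearest, then near $\zeta_0$ the function $v$ is the minimum of the two corresponding $v_j$. This follows from the monotonicity of $H$ when the distance is less than $\pi F/2$, and from its periodicity when the distance equals $\pi F/2$. Thus $v$ is superharmonic in the upper half-plane.

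Extend $v$ by $v(\bar\zeta)=v(\zeta)$, and let $I$ be a component of $\mathbb R\setminus E_0$. It contains no zero of $P$, and its finite endpoints are among the $\sigma_j$. We have $\log|P|>u$ on $I$, by strict concavity if $I$ is bounded and by monotonicity otherwise. So, for an endpoint $\sigma_j$ of $I$, the function $\Theta-i\pi n_j$ is real and positive on $I$ and continues analytically across it. Hence $v$ extends harmonically across $I$.

Now $v$ is superharmonic on $\mathbb C\setminus E_0$, and $v\ge\max\{0,\log|P|-u\}$. Therefore $v-LG_{E_0}$ is superharmonic, is bounded below, and has nonnegative lower limits on $E_0$. Its singularity at infinity is removable, and the minimum principle gives $v\ge LG_{E_0}$. For $x<\sigma_0$,

$$v(x)=F\operatorname{arccosh}\exp\big((\log|P(x)|-u)/F\big),$$

and (3.1) follows. ■

Equality holds in (3.1) when $P$ is the $F$th power of a monic Chebyshev polynomial, the $\sigma_j$ are its alternation points, and $e^u=|P(\sigma_j)|$.

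## 4. CONVERGENCE ANALYSES: A GIVEN NUMBER OF EIGENVALUES

We wish to apply Lemma 3.1 to the numbers $t_k$ of an orbit, taking as $\sigma_j$ the nodes whose weights are not negligible. This set of nodes changes with time, so we cut the orbit into blocks.

Fix $\gamma$ and $\epsilon\in(0,1/3)$. Since $\log(t_k+\delta)\ge-\log\kappa$, relation (2.2) gives

$$\sum_{k<K}z_k\le C_0K\quad\text{on }S_K(\gamma),\qquad C_0=2m(|\gamma|+\log\kappa).\tag{4.1}$$

Given a length $L$ and a residue class modulo $L$, we use the following terms.

- The *blocks* are the sets $B=\{r-L,\dots,r-1\}$, where $r$ is in the residue class and $L\le r\le K$.
- A node $s_i$ is *active* in $B$ if $\ell_i(r)\le\epsilon L$.
- The *cells* of $B$ are the open intervals between consecutive active nodes.
- An index $k\in B$ is *regular* if $p^k$ gives the inactive nodes a total weight less than $Z_k/3$. All other indices in $\{0,\dots,K-1\}$ are *irregular*.

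**LEMMA 4.1** *For any $L_0$ there is a finite set $\mathcal L$ of integers not less than $L_0$ with the following property. For all large $K$ and every $p^0\in S_K(\gamma)$, some $L\in\mathcal L$ and some residue class give at most $3\epsilon K$ irregular indices.*

*Proof* Let $M=1+2nC_0/\epsilon$. Let $\mathcal L$ consist of $\lceil n/\epsilon\rceil$ integers $L\ge\max\{L_0,\ C_0/\epsilon+\log(3n)\}$ for which the intervals $(\epsilon L,ML)$ are disjoint.

For some $L\in\mathcal L$, at most $\epsilon K$ pairs $(i,r)$ with $1\le r\le K$ satisfy $\ell_i(r)\in(\epsilon L,ML)$. Choose a residue class that contains the second entries of at most $\epsilon K/L$ of these pairs. The blocks belonging to these values of $r$ contain at most $\epsilon K$ indices. By (4.1), at most $\epsilon K$ indices satisfy $z_k>L-\log(3n)$. Fewer than $2L$ indices lie in no block.

Let $k\in B$ be an irregular index not yet counted. Some inactive node has $p_i^k\ge Z_k/(3n)$. For this node $\ell_i(k)\le L$ and $\ell_i(r)\ge ML$. So $\min\{\ell_i,ML\}$ rises by at least $(M-1)L$ during the block.

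By (2.3) and (4.1), the total decrease of $\min\{\ell_i,ML\}$ up to time $K$ is at most $C_0K$. Its total increase is therefore at most $C_0K+ML$. Hence the blocks with such a rise contain at most

$$\frac{n(C_0K+ML)}{M-1}=\frac{\epsilon K}2+O(1)$$

indices. Adding the four counts proves the lemma. ■

Regular indices have two useful properties. First, if $k\in B$ is regular, then by (2.1) there is weight at least $Z_k/2$ on each side of $t_k$. So each side contains an active node. Thus *$t_k$ lies in a cell of $B$, and $p^k$ is quiet on that cell*.

Second, for any set $B'$ of regular indices of $B$,

$$\sum_{k\in B'}\log|s-t_k|\ \ge\ u_B:=-\frac1{2m}\Big(\epsilon L+\sum_{k\in B}z_k\Big)\quad\text{if $s$ is active or $s\in\{0,1\}$}.\tag{4.2}$$

For an active node, sum (2.3) over $B$ and omit the nonpositive terms $\log|s-t_k|$ with $k\notin B'$. For $s=0$ or $s=1$, compare with the first or the last active node. If $B'$ is empty, (4.2) is trivial.

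**THEOREM 4.2** *Consider the CSDS method with $m\ge2$ for an SPD system (1.1) with $n\ge2m$ distinct eigenvalues, and let $N$ be given by (1.4). Let $E\subset(0,\infty)$ be a union of $\nu+1$ disjoint nondegenerate compact intervals that contains the eigenvalues, where $0\le\nu<N$. Then, for almost every $x_1$,*

$$\rho\ \le\ \left[\frac{\kappa^{\nu}}{\cosh\big((N-\nu)\,G_E(0)\big)}\right]^{1/N}.\tag{4.3}$$

*Proof* Let $\tilde E$ be the image of $E$ under the affine map that takes $\lambda_i$ to $s_i$. Then $G:=G_E(0)=G_{\tilde E}(-\delta)$. Put

$$\varphi(F,Y)=F\log\cosh(GY/F)\quad(F>0,\ Y\ge0),\qquad\varphi(0,0)=0.$$

This function is positively homogeneous and convex, hence subadditive. It is nonincreasing in $F$ and nondecreasing in $Y$.

Let $\gamma$ be any number such that $e^{-\gamma}$ exceeds the right side of (4.3). By continuity, we can choose $f>1/N$ and $\epsilon>0$ such that $3\epsilon+\nu f<1$ and

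$$\varphi(f,\,1-3\epsilon-\nu f)-(3\epsilon+\nu f)\log\kappa-\epsilon>\gamma.\tag{4.4}$$

Since $f>1/N$, there is $w>1$ with

$$q_1:=(w+n-2)w^{-f}<q.$$

Choose $L_0$ so that $n^{2/L_0}q_1<q$. For large $K$ and $p^0\in S_K(\gamma)$, take the blocks given by Lemma 4.1. The rest of the proof has two parts.

(I) For each block $B$, let $F_B$ be the largest number of regular indices $k\in B$ whose $t_k$ lie in a single cell, and let $J_B$ be such a cell. If $B$ has no regular index, put $F_B=0$ and $J_B=(0,1)$. We prove that

$$\sum_BF_B>fK.\tag{4.5}$$

Suppose not. Let $B'$ consist of the regular indices of $B$ whose cell is contained in $\tilde E$. The endpoints of a cell belong to $\tilde E$, so a cell not contained in $\tilde E$ contains one of its $\nu$ gaps. Thus $B'$ omits at most $\nu F_B$ regular indices, and

$$\sum_B|B'|\ge(1-3\epsilon-\nu f)K.\tag{4.6}$$

Apply Lemma 3.1 at $x=-\delta$ to $\prod_{k\in B'}(\zeta-t_k)$, with the active nodes as the $\sigma_j$. By (4.2) and $E_0\subset\tilde E$,

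$$\sum_{k\in B'}\log(t_k+\delta)-u_B\ge\varphi(F_B,|B'|).$$

This also holds when $B'$ is empty, since $u_B\le0$. Now sum over the blocks, and use $\log(t_k+\delta)\ge-\log\kappa$ and $z_k\ge0$ for the remaining terms of (2.2). By (4.6) and the properties of $\varphi$,

$$K\Lambda_K\ge K\varphi(f,\,1-3\epsilon-\nu f)-(3\epsilon+\nu f)K\log\kappa-\epsilon K.$$

By (4.4), this contradicts $p^0\in S_K(\gamma)$. So (4.5) holds. In particular, for more than $fK$ indices $k$, the vector $p^k$ is quiet on the interval $J_B$ of its block.

(II) Fix $y\in\Omega$. We count the $p^0\in S_K(\gamma)$ with $\mathcal T^Kp^0=y$. The number of choices of $L\in\mathcal L$ and of the residue class does not depend on $K$. For each choice there are at most $n^{2K/L_0}$ possible families $(J_B)$. Fix all these data.

Construct the chain $p^K=y,\ p^{K-1},\dots,p^0$ backwards. Give $p^k$ the weight $w$ if $k$ lies in a block $B$ and $p^k$ is quiet on $J_B$, and the weight $1$ otherwise. The weight of a chain is the product of these $K$ weights.

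By Lemmas 2.1 and 2.4, the weights of the choices available at each step sum to at most $w+n-2$. So all chains together have weight at most $(w+n-2)^K$. By (I), each slow chain with the fixed data has weight at least $w^{fK}$. Hence there are at most $q_1^K$ such chains.

The total count is $O\big((n^{2/L_0}q_1)^K\big)$, uniformly in $y$. Lemma 2.3 gives $\rho\le e^{-\gamma}$ almost everywhere. Letting $e^{-\gamma}$ decrease along a sequence to the right side of (4.3) completes the proof. ■

**COROLLARY 4.3** *Let $m\ge2$ and $n\ge2m$. Then*

$$N>1\qquad\text{and}\qquad N\ge\frac{\log n}{\log\big(2n/(2m-1)\big)},\tag{4.7}$$

*and (1.5) holds for almost every $x_1$. If in addition $2m-1\ge2n^{1-1/\sqrt\kappa}$, then $\rho\le e^{-1/\sqrt\kappa}$ for almost every $x_1$.*

*Proof* For (4.7), take first a large $w$ and then $w=n$ in (1.4). For $E=[\lambda_1,\lambda_n]$ we have $\nu=0$ and

$$G_E(0)=\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

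So (1.5) follows from (4.3) and $\cosh x\ge e^x/2$. Under the additional assumption, (4.7) gives $N\ge\sqrt\kappa$. Hence $\rho\le\exp(-(2-\log2)/\sqrt\kappa)\le e^{-1/\sqrt\kappa}$. ■

Suppose that $E$ is fixed and $\log m/\log n\to1$. Then $N\to\infty$ by (4.7), and the bound (4.3) tends to $e^{-G_E(0)}$. This is the best asymptotic factor that a polynomial iteration can guarantee on $E$, and it is the usual convergence factor of the conjugate gradient method for that set [4]. The CSDS method approaches it without using any information about $E$.

For fixed $m,n$ and large $\kappa$, the first bound in (1.5) is $1-2N/\kappa+O(\kappa^{-2})$. So $N$ is the guaranteed speedup over the SD bound. Table I lists some values, obtained by inserting the stated $w$ into (1.4).

TABLE I  Lower bounds for the degree $N(m,n)$

| $m$ | 2 | 2 | 2 | 10 | 100 | 400 |
|---|---|---|---|---|---|---|
| $n$ | 5 | 8 | 1000 | 1000 | 1000 | 1000 |
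| $w$ | 5 | 16 | 9000 | 2000 | 480 | 73 |
| $N\ge$ | 1.64 | 1.39 | 1.12 | 1.50 | 3.07 | 14.6 |

## 5. CONVERGENCE ANALYSES: A DIMENSION-FREE BOUND

The dependence on $n$ in Theorem 4.2 comes from giving equal weight to all preimages that are not quiet. We now show that only boundedly many preimages can have $Z$ above a given level. The following lemma plays the role of Kraft's inequality in coding theory.

**LEMMA 5.1** *There is $a\ge1$, depending only on $m$, such that for every set of nodes and every $y\in\Omega$,*

$$\sum_{p:\ \mathcal Tp=y}\big(Z(p)/2\big)^a\le1.\tag{5.1}$$

*Proof* Put

$$\beta=2^{-q-4},\qquad\chi_0=\beta(\beta^2/4)^q,\qquad a=1/\chi_0,$$

so that $a\ge2q+4$. For a zero $t$ of $\Phi_y$ and $\eta>0$, define

$$D(t)=\sum_i\frac{y_i}{|s_i-t|^{q+1}},\qquad \psi_t(\eta)=\sum_i\frac{y_i}{|s_i-t|^{q}\max\{|s_i-t|,2\eta\}}.$$

We claim that every nonempty set $X$ of zeros with diameter at most $\eta$ satisfies

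$$\sum_{t\in X}D(t)^{-a}\le\Big(\min_{t\in X}\psi_t(\eta)\Big)^{-a}.\tag{5.2}$$

Since $\psi_t(1)\ge1/2$, the case $\eta=1$ together with (2.4) gives (5.1).

If $\eta$ is less than the smallest distance between zeros, then $X$ is a single point, and (5.2) follows from $\psi_t(\eta)\le D(t)$. By induction, it suffices to prove (5.2) for $\eta$, assuming it for all parameters up to $\eta/2$.

Let $t_*$ minimize $\psi_t(\eta/2)$ over $X$. Write

$$\psi_*=\psi_{t_*}(\eta/2),\qquad \psi_{t_*}(\eta)=(1-\chi)\psi_*,\qquad 0\le\chi<1.$$

It is enough to bound the sum in (5.2) by $(1-\chi)^{-a}\psi_*^{-a}$. By the induction hypothesis, any subset of $X$ with diameter at most $\eta/2$ contributes at most $\psi_*^{-a}$.

If $\chi\ge\chi_0$, split $X$ into two such subsets. Since $(1-\chi)^{-a}\ge e>2$, the required bound holds.

Now let $\chi<\chi_0$, and put $I=\{i:|s_i-t_*|\le\eta\}$. The terms with $i\in I$ are halved in passing from $\psi_{t_*}(\eta/2)$ to $\psi_{t_*}(\eta)$, and the other terms do not increase. Hence

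$$\sum_{i\in I}\frac{y_i}{|s_i-t_*|^q}\le2\chi\eta\psi_*,\qquad \sum_{i\notin I}\frac{y_i}{|s_i-t_*|^{q+1}}\ge(1-2\chi)\psi_*,\qquad\sum_{i\in I}y_i\le2\chi\eta^{q+1}\psi_*.\tag{5.3}$$

The points of $X$ within $\eta/4$ of $t_*$ contribute at most $\psi_*^{-a}$. If there are no other points, we are done.

Otherwise let $t\in X$ satisfy $|t-t_*|>\eta/4$. The nodes between $t$ and $t_*$ have their indices in $I$, and $|s_i-t|\le2|s_i-t_*|$ for $i\notin I$. By (2.6), (5.3), $q\ge3$ and $\chi\le\beta$,

$$\sum_{i\in I}\frac{y_i}{|s_i-t|^q}\ge\big(2q\beta(1-2\chi)-2\chi\big)\eta\psi_*\ge2\beta\eta\psi_*.\tag{5.4}$$

In particular $I$ is nonempty, so $\chi>0$. Put $\theta=(\chi/\beta)^{1/q}<\beta^2/4$. By the last inequality in (5.3), the terms of (5.4) with $|s_i-t|>2\theta\eta$ sum to at most $\beta\eta\psi_*$. The remaining terms therefore sum to at least $\beta\eta\psi_*$, which gives

$$\psi_t(\theta\eta)\ge\frac{\beta\psi_*}{2\theta}\ge\theta^{-1/2}\psi_*.$$

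Split the set of all these points $t$ into at most $2/\theta$ subsets with diameter at most $\theta\eta$. By the induction hypothesis, their total contribution is at most

$$2\theta^{a/2-1}\psi_*^{-a}\le2\theta^{q+1}\psi_*^{-a}\le\beta\theta^q\psi_*^{-a}=\chi\psi_*^{-a}.$$

The whole sum is thus at most $(1+\chi)\psi_*^{-a}\le(1-\chi)^{-a}\psi_*^{-a}$. This proves (5.2). ■

**THEOREM 5.2** *For each $m\ge2$ there is $c_m>0$, depending only on $m$, with the following property. For every SPD system (1.1), of any order, and almost every $x_1$, the CSDS method satisfies*

$$\rho\le\frac{\kappa-1}{\kappa+1+c_m}.$$

*Proof* If $n<2m$, then $\rho=0$ almost everywhere by [8, Theorem 2.1]. So let $n\ge2m$. The proof has three parts.

(I) We first choose the constants. Let $J=(1/4,3/4)$ and

$$d(p)=\frac{z(p)}{2m}-\log2+2\,|2t(p)-1|.$$

Since $2|s_i-t|\le1+|2t-1|$, we have $z/(2m)\ge\log2-|2t-1|$. Hence $d\ge|2t-1|\ge0$. Treating the nodes inside and outside $J$ separately, we obtain

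$$e^{-2md}\le4^mZ\le(1-p(J))(1+d)^{2m}+p(J)\big(\tfrac12+d\big)^{2m}.$$

Thus, as $d\to0$, we have $t\to1/2$, $Z\to4^{-m}$ and $p(J)\to0$, at rates that depend only on $m$. So there is $d_0=d_0(m)>0$ such that $p$ is quiet on $J$ whenever $d(p)\le d_0$. Since $z\le2m(d+\log2)$, it follows that

$$\log\frac2{Z(p)}\le C_m\,d(p)\quad\text{if $p$ is not quiet on $J$},\qquad C_m=2m+\frac{2m+1}{d_0}.\tag{5.5}$$

With $a$ from Lemma 5.1, choose $\eta>0$ such that

$$aC_m\big(2\eta+2\sqrt{5\eta}\big)\le\log(5/4).\tag{5.6}$$

Both $\eta$ and $c_m:=2(e^\eta-1)$ depend only on $m$. Put $\gamma=\log(1+2\delta e^\eta)$, so that $e^{-\gamma}=(\kappa-1)/(\kappa+1+c_m)$.

(II) We prove that, for all large $K$ and every $p^0\in S_K(\gamma)$,

$$\frac1K\sum_{k<K}d(p^k)\le2\eta+2\sqrt{5\eta}.\tag{5.7}$$

Choose $\epsilon\in(0,1/3)$, which may depend on $\kappa$, such that

$$9\epsilon\le\eta,\qquad\gamma+3\epsilon(1+\log\kappa)\le\log(1+2\delta e^{2\eta}).$$

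Take the blocks given by Lemma 4.1 with $L_0=1$. Let $\tau_k=t_k$ for regular $k$, and $\tau_k=1/2$ otherwise. Let $\bar z=(2mK)^{-1}\sum_{k<K}z_k$. Summing (4.2) over the blocks, for $s=0$ and for $s=1$, gives

$$\frac1K\sum_{k<K}\log\tau_k\ge-\bar z-3\epsilon,\qquad\frac1K\sum_{k<K}\log(1-\tau_k)\ge-\bar z-3\epsilon.\tag{5.8}$$

Here we used $\epsilon/(2m)+3\epsilon\log2\le3\epsilon$.

Replacing $t_k$ by $\tau_k$ changes $\log(t_k+\delta)$ by at most $\log\kappa$. The function $x\mapsto\log(e^x+\delta)$ is convex and increasing. So (2.2), (5.8) and Jensen's inequality give

$$\gamma\ge\Lambda_K\ge\log(e^{-\bar z-3\epsilon}+\delta)+\bar z-3\epsilon\log\kappa\ge\log(1+\delta e^{\bar z})-3\epsilon(1+\log\kappa).$$

By the choice of $\epsilon$, this yields $\bar z\le\log2+2\eta$.

Next, $(2\tau-1)^2\le-\log(4\tau(1-\tau))$. Add the two inequalities in (5.8), and use $(2t_k-1)^2\le1$ for the irregular indices. We get

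$$\frac1K\sum_{k<K}(2t_k-1)^2\le2(\bar z-\log2)+9\epsilon\le5\eta.$$

The definition of $d$ and the Cauchy–Schwarz inequality now give (5.7).

(III) Fix $y\in\Omega$, and construct the chains $p^K=y,\dots,p^0$ backwards. Give $p^k$ the weight $1$ if it is quiet on $J$, and the weight $(Z_k/2)^a$ otherwise.

By Lemmas 2.4 and 5.1, the weights of the choices available at each step sum to at most $2$. So all chains together have weight at most $2^K$. By (5.5)–(5.7), a chain with $p^0\in S_K(\gamma)$ has weight at least $(4/5)^K$. Hence there are at most $(5/2)^K$ such chains. Since $5/2<3\le q$, Lemma 2.3 gives $\rho\le e^{-\gamma}$ for almost every $x_1$. ■

## 6. CONCLUSIONS AND DISCUSSION

For the AS method and the CSDS method with $m\ge2$, we have replaced the conclusion $\rho<1$ of [2] by two bounds that lie below the SD bound whenever $\kappa>1$, for almost every starting point. One is a Chebyshev bound, which approaches the conjugate gradient factor for long cycles. The other is uniform in the dimension and the spectrum. Both rest on the same mechanism: a slow orbit must often take a step that has only one possible predecessor, so slow orbits are too few to keep up with the expansion of volume.

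The exclusion of a null set is necessary, by [11, Proposition 3.2]. The restriction $m\ge2$ is also necessary in Theorem 5.2. Indeed, for $m=1$ and $n=2$ we have $t_{k+1}=1-t_k$, and (2.2) gives

$$\rho^2=\frac{t_0(1-t_0)}{(t_0+\delta)(1-t_0+\delta)}.$$

So $\rho$ is arbitrarily close to $(\kappa-1)/(\kappa+1)$ on open sets of starting points. Since the SD stepsize has Property (A), Theorem 5.2 cannot hold for that whole class.

Our bounds are asymptotic and assume exact arithmetic. They do not say how many iterations pass before the rate is observed. The constant $c_m$ can be computed from the proof, but it is extremely small, so Theorem 5.2 is a qualitative statement. At any practical dimension, Corollary 4.3 is the stronger bound. We have not shown that a cycle length depending only on $\kappa$ suffices to approach the conjugate gradient factor.

Finally, for $n>2m$, relations (2.2) and (2.5) give $\|g_k\|\ge e^{-Ck^2}$ for almost every $x_1$, with $C$ depending on the problem and on $x_1$. Thus the doubly exponential convergence found in [8] does not persist in this range. Whether the convergence there is only linear almost everywhere, as the model of [3] suggests, is not settled by our results.
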